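# The Universality of Deep Ergodic Inference Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep ergodic inference network is a finite chain of MCMC transitions, each preserving the target and each with its own trainable parameters. We determine what such networks can represent. For a smooth confining target that is not Gaussian, Hamiltonian layers with tunable preconditioners and optional momentum refreshment approximate *every* Markov kernel that preserves the target. The only restriction is that a centre of symmetry, if there is one, must be respected. A Gaussian target admits only linear kernels. After four independent Gaussian coordinates are appended, the same universality holds for random-walk Metropolis with nothing tuned but the proposal covariances. We then solve the training problem for Hamiltonian networks. For a non-Gaussian target, the optimally trained output converges, as the depth grows, to a distribution exactly as far from the target as the input was.

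## 1 Introduction

Variational inference optimises over a family of distributions, while Markov chain Monte Carlo (MCMC) iterates a kernel that preserves the target $\pi$. Zhang (2018) combines the two. A deep ergodic inference network (DEIN) passes an initial distribution $q_0$ through $N$ kernels that preserve $\pi$. Their parameters are trained to maximise $\mathbb E_{q_N}[\log\pi]$, where $q_N$ is the law of the output. This objective needs no density for $q_N$, and it was developed further by Campbell et al. (2021).

Two questions underlie the method: what can the model represent, and where is the optimum of the objective? It is natural to expect that MCMC layers can only relax a distribution towards $\pi$, so that tuning changes the speed but not the destination. Zhang (2018, Theorem 4) asserts accordingly that trained networks are asymptotically unbiased.

We answer both questions for Hamiltonian layers with general preconditioners. Tuned MCMC can do essentially anything that preserves $\pi$, including deterministic maps that involve no relaxation at all. The contributions are:

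- A complete description of the kernels that Hamiltonian networks approximate, with no convexity, analyticity or genericity assumption. (Sections 3–5)
- Universality of ordinary random-walk Metropolis, Metropolis-adjusted Langevin and Hamiltonian Monte Carlo steps, given four extra Gaussian coordinates. (Section 6)
- The optimum of the training objective. From a tempered start, training is consistent if and only if the target is Gaussian. (Section 7)

## 2 The Background

### 2.1 Targets

Throughout, $d\ge2$ and $\pi(dx)=e^{-U(x)}dx$ is a probability measure on $\mathbb R^d$. We assume that

> $U$ is $C^\infty$, $U(x)\to\infty$ as $|x|\to\infty$, and the critical set $\{\nabla U=0\}$ is bounded.

This covers all smooth positive log-concave densities, all finite Gaussian mixtures and the Student distributions.

We call $\pi$ *symmetric* if it is invariant under a reflection $x\mapsto 2c-x$. Such a reflection preserves the nonempty compact critical set, so $c$ is unique, and we then take $c=0$. Let $G=\{\pm\mathrm{id}\}$ if $\pi$ is symmetric and $G=\{\mathrm{id}\}$ otherwise. We write $\gamma_m$ for the standard Gaussian law on $\mathbb R^m$.

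### 2.2 Convergence of Markov Kernels

A kernel $K$ that preserves $\pi$ acts on functions by $Kf(x)=\int f(y)K(x,dy)$. It is a contraction of $L^1(\pi)$, and we identify kernels that define the same operator. On densities it acts by its adjoint: $(f\pi)K=(K^*f)\pi$.

We say that $K$ is the *limit* of $K_n$ if
$$D_{\rm TV}(qK_n,qK)\to0\quad\text{for every probability measure } q\ll\pi .$$
This is strong convergence of $K_n^*$ to $K^*$ in $L^1(\pi)$. Our classes of kernels are closed under adjoints, so in the proofs we may work with strong convergence on functions. That topology is metrisable. Pointwise convergence $K_nf\to Kf$ for all bounded continuous $f$ implies it.

### 2.3 Deterministic Limits of Markov Chains

We write $e^{tb}$ for the flow of a vector field $b$. The following is a standard fluid limit (see Kurtz, 1970).

**Lemma 1.** *Let $b$ be a smooth complete vector field on $\mathbb R^n$, and let $K_\varepsilon$ be Markov kernels, with $\varepsilon\downarrow0$ along a sequence. Suppose that the increment $\Delta$ of one step from $z$ satisfies, for some event $B$ and uniformly for $z$ in compact sets,*
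$$\mathbb P(B^c)=o(\varepsilon),\qquad \mathbb E[\Delta1_B]=\varepsilon b(z)+o(\varepsilon),\qquad \mathbb E[|\Delta|^21_B]=o(\varepsilon).$$
*Then $K_\varepsilon^{\lfloor t/\varepsilon\rfloor}f\to f\circ e^{tb}$ pointwise, for all $t\ge0$ and all bounded continuous $f$.*

*Proof.* Stop the chain at the first step $k$ at which its distance from $e^{k\varepsilon b}z$ exceeds 1, or at step $\lfloor t/\varepsilon\rfloor$ if that comes first. Up to that time all the events $B$ occur with probability $1-o(1)$. The martingale formed from the centred variables $\Delta1_B$ has second moment $o(1)$. By Doob's inequality, the stopped chain is an Euler scheme for $b$ with accumulated perturbation $o(1)$ in probability. Gronwall's lemma keeps it within $o(1)$ of the flow, so it is stopped early with probability $o(1)$. ∎

## 3 Universality Principle

### 3.1 The Networks

Fix a momentum dimension $m\ge3$. For $A\in\mathbb R^{d\times m}$ consider
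$$\dot x=Ap,\qquad \dot p=-A^{\mathsf T}\nabla U(x).\tag{1}$$
This flow preserves $H(x,p)=U(x)+|p|^2/2$ and the measure $\pi\otimes\gamma_m$. For $m=d$ and invertible $A$, it is the usual Hamiltonian dynamics with mass matrix $(AA^{\mathsf T})^{-1}$, written with a standardised momentum. The integration time is absorbed into $A$.

**Definition 3.1** (Hamiltonian network). A layer either redraws $p\sim\gamma_m$ or keeps $p$, and then follows (1) for unit time with its own matrix $A$. A *Hamiltonian network* is a fixed finite sequence of layers, the first of which redraws $p$. Discarding the final momentum gives a kernel on $\mathbb R^d$ that preserves $\pi$.

**Definition 3.2** (Reversible network). Fix one of three algorithms for a target $e^{-V}$:

1. random-walk Metropolis with proposal $N(z,\Sigma)$;
2. the Metropolis-adjusted Langevin algorithm (MALA), with proposal $N(z-\frac12\Sigma\nabla V(z),\Sigma)$;
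3. Hamiltonian Monte Carlo (HMC) with a fresh momentum, inverse mass matrix $\Sigma$ and one exact trajectory of unit duration.

A *reversible network* is a fixed finite sequence of steps of this algorithm, each with its own positive definite $\Sigma$.

No parameter of either network may depend on the state.

### 3.2 The Main Theorems

**Theorem 1** (Universality). *If $\pi$ is not Gaussian, then a kernel that preserves $\pi$ is a limit of Hamiltonian networks if and only if it commutes with $G$.*

*If $\pi$ is Gaussian, choose affine coordinates in which $\pi=\gamma_d$. The limits are then exactly the kernels $x\mapsto N(Bx,I-BB^{\mathsf T})$ with $\|B\|_{\rm op}\le1$.*

**Theorem 2** (Universality of reversible steps). *Suppose that $\pi$ is not Gaussian, and let $K$ preserve $\pi$ and commute with $G$. For each of the three algorithms, there are reversible networks $N_n$ for the target $\pi\otimes\gamma_4$ such that*
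$$D_{\rm TV}\big((q\otimes\gamma_4)N_n,\ (qK)\otimes\gamma_4\big)\to0\quad\text{for every }q\ll\pi .$$

For example, let $\pi$ have no centre of symmetry, and let $T$ be any measurable map preserving it. Then some schedule of proposal covariances makes stationary random-walk Metropolis on $\pi\otimes\gamma_4$ carry $x$ to within $\varepsilon$ of $T(x)$, with probability at least $1-\varepsilon$.

The Gaussian coordinates are sometimes present already. If a prior is Gaussian and the likelihood is constant along four linearly independent directions, then the posterior has a factor $\gamma_4$ in suitable affine coordinates.

**Corollary 1** (Reachable distributions). *Suppose that $\pi$ is not Gaussian, and let $q=f\pi$ and $q'=f'\pi$ be $G$-invariant. Then $q'$ is a total variation limit of outputs of Hamiltonian networks with input $q$ if and only if*
$$\int\varphi(f')\,d\pi\le\int\varphi(f)\,d\pi\quad\text{for all convex }\varphi:\mathbb R\to\mathbb R.\tag{2}$$

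*Proof.* Necessity follows from Jensen's inequality and lower semicontinuity. By Ryff (1965), condition (2) on an atomless standard probability space implies $f'=K^*f$ for some measure-preserving kernel $K$. Averaging the conjugates of $K$ by $G$ keeps this identity and makes $K$ commute with $G$. Apply Theorem 1. ∎

Thus the data-processing inequalities are the only constraints.

### 3.3 Technical Challenges

There are three obstacles. First, a layer has finitely many parameters and acts on all states at once. Section 4 uses the Hessian of $U$ to build operations that act near a single prescribed state. Second, Hamiltonian flows conserve energy, while refreshment adds noise. Section 5 uses frequent refreshment to remove the conservation law with vanishing noise. Third, a reversible step has no preferred direction of motion. Section 6 creates one by slowly turning the proposal direction around a loop.

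## 4 Hamiltonian Transformations

In this section $\pi$ is not Gaussian.

### 4.1 Transformations and Vector Fields

The vector field of (1) is $\sum_{i,a} A_{ia}X_{ia}$, where
$$X_{ia}=p_a\partial_{x_i}-(\partial_iU)\,\partial_{p_a}.$$
Let $\mathcal T_0$ be the group generated by the flows (1), and let $\mathcal T$ be its closure under locally uniform convergence. All these maps preserve the compact sets $\{H\le E\}$, so $\mathcal T$ is closed under composition. Define
$$\mathfrak g=\{\text{smooth vector fields }\xi:\ \xi H=0\text{ and }e^{t\xi}\in\mathcal T\text{ for all }t\in\mathbb R\}.$$

The Lie–Trotter formula and the commutator product formula converge uniformly on each set $\{H\le E\}$. Hence $\mathfrak g$ is a Lie algebra under $[\xi,\eta]=\xi\eta-\eta\xi$. It is invariant under conjugation by $\mathcal T_0$. By Gronwall's lemma, it contains every smooth locally uniform limit of its elements.

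### 4.2 Controlled Rotations

Write $s=p_1$, $z=(x,s)$ and $h(z)=U(x)+s^2/2$. For $u\in\mathbb R^d$ put
$$D_u=\sum_iu_iX_{i1}=s\,\partial_u-(\partial_uU)\,\partial_s .$$
Let $\Gamma\subset\mathcal T_0$ be the group generated by the flows of these fields. It acts on $z\in\mathbb R^{d+1}$ and preserves $h$. The *observables* are the functions of $z$ in
$$\mathcal O=\{(\partial_i\partial_jU)\circ\phi:\ \phi\in\Gamma,\ 1\le i,j\le d\}.$$
If $\pi$ is symmetric, then $\Gamma$ commutes with $z\mapsto-z$, so every observable is even.

Let $R=p_2\partial_{p_3}-p_3\partial_{p_2}$. For a smooth function $F(x,s)$, define
$$Y_i(F)=FX_{i2}-(\partial_iF)\,p_3R,\qquad Z_i(F)=FX_{i3}+(\partial_iF)\,p_2R .$$
Let $\mathcal M$ be the set of smooth $F$ such that $Y_i(F),Z_i(F)\in\mathfrak g$ for all $i$. This is a linear space. It contains $1$, and it contains the smooth $C^1_{\rm loc}$ limits of its elements.

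**Proposition 1.** *If $F_1,\dots,F_n\in\mathcal O$ and $\Psi$ is smooth, then $\Psi(F_1,\dots,F_n)\in\mathcal M$.*

*Proof.* Direct computation gives
$$[X_{i2},X_{j3}]=-(\partial_i\partial_jU)R,\qquad[R,X_{i2}]=-X_{i3},\qquad[R,X_{i3}]=X_{i2}.$$
Conjugating the first identity by $\Gamma$ shows that $F'R\in\mathfrak g$ for every $F'\in\mathcal O$. The other two give
$$[F'R,Y_i(F)]=-Z_i(F'F),\qquad[F'R,Z_i(F)]=Y_i(F'F).$$
So $\mathcal M$ is stable under multiplication by observables, and it contains all polynomials in them. Polynomials are dense in $C^1_{\rm loc}$. ∎

### 4.3 The Hessian Identifies the State

Choose $E_0$ so large that, for every $E>E_0$:

- the set $\Omega_E=\{U<E\}$ contains a fixed ball, which contains the critical set and a point where $\nabla^3U\ne0$;
- if $\pi$ is not symmetric, no point reflection preserves both $\Omega_E$ and the restriction of $U$ to it.

The second condition can be met because such a reflection preserves the critical set, which determines its centre. If it existed for arbitrarily large $E$, then $\pi$ would be symmetric.

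Each component of $\Omega_E$ contains a local minimum, so $\Omega_E$ is connected. It follows that *$\Gamma$ is transitive on $\{h=E\}$*. Indeed, the fields $D_u$ span the tangent spaces of the two connected sheets $\{s>0\}$ and $\{s<0\}$. At a point with $s=0$ we have $\nabla U\ne0$, so some $D_u$ crosses there from one sheet to the other.

**Proposition 2** (Rigidity). *Suppose that $h(z)>E_0$ and $F(z)=F(z')$ for all $F\in\mathcal O$. Then either $z'=z$, or $\pi$ is symmetric and $z'=-z$.*

*Proof.* Exchanging the points if necessary, assume that $E=h(z)\ge h(z')=E'$. Let
$$\mathcal P=\{(\phi z,\phi z'):\phi\in\Gamma\}.$$
Write an element of $\mathcal P$ as $(x,s,x',s')$. Put $g=\nabla U(x)$, $Q=\nabla^2U(x)$ and $Q_u=\partial_u\nabla^2U(x)$, and use primes for the same quantities at $x'$. Let $D_u$ act on both points simultaneously. Its flow preserves $\mathcal P$, so it may be applied to any identity between smooth functions that holds on $\mathcal P$.

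*Step 1: identities on $\mathcal P$.* By hypothesis $Q=Q'$. Applying $D_u$ gives $sQ_u=s'Q'_u$. Applying $[D_u,D_v]=(g\cdot v)\partial_u-(g\cdot u)\partial_v$ gives
$$(g\cdot v)Q_u-(g\cdot u)Q_v=(g'\cdot v)Q'_u-(g'\cdot u)Q'_v .$$
Multiply by $s'$ and put $w=sg'-s'g$. We obtain
$$(w\cdot v)Q_u=(w\cdot u)Q_v.\tag{3}$$
Moreover, $(s,g)$ and $(s',g')$ solve the same linear system
$$D_us=-g\cdot u,\qquad D_ug=s\,Qu.\tag{4}$$

*Step 2: the two solutions are proportional.* By transitivity, $\mathcal P$ has an element with $s>0$ and $\nabla^3U(x)\ne0$. At this element define the constants $\lambda=s'/s$ and $\delta=g'-\lambda g$. We claim that $\delta=0$.

Suppose not. Choose a unit vector $e\perp\delta$, which is possible because $d\ge2$. Follow the flow of $D_e$ forward for as long as $s>0$. The pair $(s'-\lambda s,\,g'-\lambda g)$ solves (4) with $u=e$. Its initial value $(0,\delta)$ is a constant solution. Hence along this trajectory
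$$s'=\lambda s,\qquad g'=\lambda g+\delta,\qquad w=s\delta .$$
Identity (3) with $(u,v)=(e,\delta)$ gives $Q_e=0$ there. By (4), at the points of the trajectory,
$$D_\delta w=(g'\cdot\delta)g-(g\cdot\delta)g'=|\delta|^2g-(g\cdot\delta)\delta .$$
Apply $D_\delta$ to (3) with $(u,v)=(e,\delta)$, and evaluate on the trajectory. Using $Q_e=0$, $w\cdot e=0$ and $\partial_\delta Q_e=\partial_eQ_\delta$, we get
$$s^2\,\partial_eQ_\delta=(g\cdot e)\,Q_\delta .$$
This says that $D_e(sQ_\delta)=0$, so $sQ_\delta$ is constant along the trajectory.

Since $\dot x=se$ and $x$ stays bounded, the infimum of $s$ on the trajectory is zero. Since $Q_\delta$ is bounded there, the constant is zero. At the initial element we therefore have $Q_\delta=0$, as well as $Q_e=0$ for every $e\perp\delta$. This contradicts $\nabla^3U(x)\ne0$, and the claim follows.

*Step 3: the resulting similarity.* By (4), the relation $(s',g')=\lambda(s,g)$ propagates to all of $\mathcal P$. Then $D_u(x'-\lambda x)=0$, so $x'=S(x):=\lambda x+c$ on $\mathcal P$ for a constant $c$. By transitivity, $x$ ranges over the compact set $C=\{U\le E\}$. On $C$ we obtain
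$$\nabla^2U\circ S=\nabla^2U,\qquad U\circ S=E'-\lambda^2(E-U)\le E.\tag{5}$$
Thus $S(C)\subset C$, and $|\lambda|\le1$.

If $|\lambda|<1$, the iterates of $S$ converge to its fixed point. Then (5) makes $\nabla^2U$ constant on $C$, which is excluded. If $\lambda=1$, then $c=0$ and $z'=z$. If $\lambda=-1$, then $S$ is an involution, and applying (5) twice gives $E'=E$. So $S$ preserves $\Omega_E$ and the restriction of $U$ to it. By the choice of $E_0$, the target is symmetric and $c=0$. Hence $z'=-z$. ∎

### 4.4 Localised Transformations

**Proposition 3.** *For every $E_1$ there is a nonempty open interval $J\subset(E_1,\infty)$ such that $\mathcal M$ contains every $G$-invariant function in $C_c^\infty(\{h\in J\})$.*

*Proof.* We may assume $E_1\ge E_0$. Let $r(z)$ be the dimension of the span of $\{dF(z):F\in\mathcal O\}$. Take a point at which $r$ attains its maximum $r_0$ over $\{h>E_1\}$, and choose $r_0$ observables with independent differentials there. Nearby, their differentials span those of all observables. If $r_0\le d$, all observables would be constant along a curve, contrary to Proposition 2. So $r=d+1$ on a nonempty open set. Since $r$ is $\Gamma$-invariant, $r=d+1$ on $\{h\in J\}$ for some interval $J$.

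Each point of $\{h\in J\}$ therefore has a neighbourhood $V\subset\{h\in J\}$ on which some $d+1$ observables form a chart $\Phi_0$. In the symmetric case, shrink $V$ so that it is disjoint from $-V$. By a partition of unity, it suffices to treat $\bar f=\sum_{\sigma\in G}f\circ\sigma$ with $f\in C_c^\infty(V)$. Write $f=\Psi_0\circ\Phi_0$ on $V$, with $\Psi_0$ smooth and compactly supported.

Let $L\subset\mathbb R^{d+1}$ be compact. By Proposition 2 and compactness, there is a finite tuple $\Phi_1$ of observables that maps $\operatorname{supp}f$ and $L\setminus GV$ to disjoint compact sets. Choose a smooth $\Psi_1$ equal to 1 on the first image and 0 on the second. Then $\Psi_0(\Phi_0)\Psi_1(\Phi_1)$ equals $\bar f$ on $L$, and it lies in $\mathcal M$ by Proposition 1. Letting $L$ run through large balls gives $\bar f\in\mathcal M$. ∎

## 5 From Transformations to Markov Kernels

Let $\mathcal S$ be the strong closure of the Hamiltonian networks. It is a semigroup. For $T\in\mathcal T$, let $K_T$ be the kernel that draws $p\sim\gamma_m$, applies $T$ and discards the momentum. Dominated convergence gives $K_T\in\mathcal S$. The networks themselves are the products of the $K_T$ with $T\in\mathcal T_0$. They are closed under adjoints because $K_T^*=K_{T^{-1}}$.

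In Sections 5.1 and 5.2, $\pi$ is not Gaussian.

### 5.1 Measure-Preserving Flows

**Proposition 4.** *Let $b$ be a smooth, compactly supported, $G$-equivariant vector field on $\mathbb R^d$ with $\operatorname{div}(e^{-U}b)=0$. Then $f\mapsto f\circ e^{tb}$ belongs to $\mathcal S$.*

*Proof.* By the Poincaré lemma with compact supports, there are $\omega_{ij}\in C_c^\infty(\mathbb R^d)$ such that
$$b=e^U\sum_{i<j}\Big(\partial_i(e^{-U}\omega_{ij})\,e_j-\partial_j(e^{-U}\omega_{ij})\,e_i\Big).\tag{6}$$
Averaging over $G$, we may take them $G$-invariant.

Let $E_1$ bound $U$ on their supports, and take $J$ from Proposition 3. Choose a nonzero function $\chi\ge0$ in $C_c^\infty(J)$, and set
$$F_{ij}(x,s)=\frac{\omega_{ij}(x)\,\chi(h(x,s))}{\int\chi(h(x,s'))\,\gamma_1(ds')},$$
with value zero off the support of $\omega_{ij}$. The denominator is positive on that support. So $F_{ij}\in\mathcal M$ and $\int F_{ij}\,\gamma_1(ds)=\omega_{ij}$. Put
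$$\xi=\sum_{i<j}[Y_i(F_{ij}),X_{j2}]\in\mathfrak g .$$
The $x$-component of $[Y_i(F),X_{j2}]$ is
$$(p_3^2\,\partial_iF-F\partial_iU)\,e_j-(p_2^2\,\partial_jF-F\partial_jU)\,e_i .$$
By (6), the $x$-component $\xi^x$ of $\xi$ has mean $b(x)$ under $p\sim\gamma_m$.

The coefficients of $\xi$ are polynomials in $(p_2,p_3)$ with coefficients in $C_c^\infty(\mathbb R^{d+1})$. Along its flow, conservation of $H$ gives $|p_t|^2\le|p_0|^2+\text{const}$. Hence one step of $K_{e^{\varepsilon\xi}}$ has increment
$$\Delta=\varepsilon\,\xi^x(x,p)+O\big(\varepsilon^2(1+|p|)^k\big)$$
for some $k$. Its mean is $\varepsilon b(x)+O(\varepsilon^2)$ and its second moment is $O(\varepsilon^2)$. Apply Lemma 1. ∎

### 5.2 Rearrangements

Relations between sets are understood up to null sets. Call $A$ *free* if the sets $\sigma A$, $\sigma\in G$, are disjoint. Let $\mathcal U$ be the set of $G$-equivariant, $\pi$-preserving bijections $T$ for which $f\mapsto f\circ T$ belongs to $\mathcal S$.

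We use the following theorem of Brenier and Gangbo (2003). In dimension at least two, every Lebesgue-measure-preserving map of a cube is an $L^2$ limit of time-one maps of smooth, time-dependent, divergence-free fields that are compactly supported in its interior.

**Proposition 5.** *If $A$ and $B$ are free sets of equal measure, then some $T\in\mathcal U$ maps $A$ onto $B$ and is the identity outside $G(A\cup B)$.*

*Proof.* Call a free open set $V$ a *patch* if some diffeomorphism carries $(V,\pi)$ to a cube with Lebesgue measure. Every nonzero point lies in a patch: replace the coordinate $x_1$ by $\int_0^{x_1}e^{-U(t,x_2,\dots,x_d)}dt$.

A time-dependent flow is a limit of products of autonomous flows. So Proposition 4 and the theorem just quoted show that every $\pi$-preserving bijection of a patch belongs to $\mathcal U$, once it is extended equivariantly and by the identity elsewhere.

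Let $\theta:A'\to B'$ be a measure-preserving bijection between disjoint sets whose union is free. Its *swap* $\tau_\theta$ is the equivariant map that equals $\theta$ on $A'$, equals $\theta^{-1}$ on $B'$, and is the identity outside $G(A'\cup B')$. We claim that every swap belongs to $\mathcal U$.

Cutting $A'$ into countably many pieces, we may assume that $A'$ and $B'$ each lie in a patch. Since $\mathbb R^d\setminus\{0\}$ is connected, these two patches are joined by a chain of overlapping patches $V_0,\dots,V_k$. Cutting again, we may assume that $\pi(A')$ is as small as we wish. We can then choose sets $A_j\subset V_{j-1}\cap V_j$ of measure $\pi(A')$ such that
$$A_0=A',\ A_1,\ \dots,\ A_k,\ A_{k+1}=B'$$
are disjoint with free union. Choose measure-preserving bijections $A_j\to A_{j+1}$ whose composition is $\theta$. Each of their swaps acts within one patch and its mirror image, so it belongs to $\mathcal U$. Adjacent transpositions generate all transpositions, so $\tau_\theta\in\mathcal U$.

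If $G$ is trivial, finish by swapping $A\setminus B$ with $B\setminus A$.

In the symmetric case, $\tau_\theta\tau_{-\theta}$ equals $-\mathrm{id}$ on $G(A'\cup B')$ and the identity elsewhere. Apply this with $A',B'$ the two halves of $A\cap(-B)$. Then swap $A\setminus GB$ with $B\setminus GA$. ∎

### 5.3 Proof of Theorem 1

*Necessity.* If $U$ is even, then (1) and the refreshment commute with $(x,p)\mapsto(-x,-p)$. So networks and their limits commute with $G$.

*Weak approximation.* Let $\pi$ be non-Gaussian, and let $K$ commute with $G$. Take a finite partition $\{P_i\}$ of $\mathbb R^d$ into free sets permuted by $G$, and put
$$\mu_{ij}=\int_{P_i}K1_{P_j}\,d\pi .$$
This array is $G$-invariant, with row sums $\pi(P_i)$ and column sums $\pi(P_j)$. Choose equivariant decompositions
$$P_i=\bigsqcup_jA_{ij},\qquad P_j=\bigsqcup_iB_{ij},\qquad\pi(A_{ij})=\pi(B_{ij})=\mu_{ij}.$$

Take one pair $(i,j)$ from each $G$-orbit in turn. Use Proposition 5 to move the current image of $A_{ij}$ onto $B_{ij}$. Both sets are disjoint from the sets already placed and their mirror images, so earlier placements are not disturbed. The resulting $T\in\mathcal U$ satisfies $\int_{P_i}1_{P_j}\circ T\,d\pi=\mu_{ij}$.

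Along a refining sequence of partitions that generates the Borel sets, this gives $T_n\in\mathcal U$ with $f\circ T_n\to Kf$ weakly in $L^2(\pi)$, for every $f\in L^2(\pi)$.

*Strong approximation.* Let $C_t$ be the network that, for $i=1,\dots,d$, redraws the momentum and follows $X_{i1}$ for time $t$. Let $\eta\sim\gamma_d$ collect the $d$ draws of $p_1$. The output is $x+t\eta+O(t^2)$, in $C^1$ on bounded sets of $(x,\eta)$. In particular $C_t\to I$ strongly as $t\to0$.

Given $\varepsilon>0$, choose a bounded set of pairs $(x,\eta)$ of probability at least $1-\varepsilon$. For small $t>0$, the derivative of the output with respect to $\eta$ is invertible on this set. The corresponding part of $C_t(x,\cdot)$ is therefore absolutely continuous.

For bounded $f$, the functions $f\circ T_n-Kf$ are uniformly bounded and tend weakly to zero. Their integrals against that part tend to zero for each $x$. By dominated convergence,
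$$\limsup_n\|C_t(f\circ T_n)-Kf\|_1\le2\varepsilon\|f\|_\infty+\|C_tKf-Kf\|_1 .$$
Letting $t\to0$ and then $\varepsilon\to0$ gives $K\in\mathcal S$.

*The Gaussian case.* For $\pi=\gamma_d$, the field $X_{ia}$ rotates the plane $(x_i,p_a)$, and $\mathcal T_0=SO(d+m)$. So every network has the stated form. Every limit does too, since the set of contractions $B$ is compact.

Conversely, every orthogonal $B$ is realised by an element of $SO(d+m)$. A refreshment followed by a rotation of $(x_i,p_1)$ multiplies $x_i$ by any chosen number in $[-1,1]$ and adds the matching noise. The singular value decomposition now gives every contraction. ∎

## 6 Reversible Networks

Write a point of $\mathbb R^{d+4}$ as $(z,r)$, where now $z=(x,p)$ with $p\in\mathbb R^3$. Up to a constant, the potential of $\pi\otimes\gamma_4$ is $V=H(z)+r^2/2$.

### 6.1 Resampling Along a Line

Let $v$ be a vector whose last four coordinates are not all zero. Then $e^{-V}$ is integrable on every line parallel to $v$. Let $\Pi_v$ be the kernel that resamples from the target restricted to that line.

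**Proposition 6.** *For each of the three algorithms, $\Pi_v$ is a strong limit of reversible networks.*

*Proof.* Take $|v|=1$ and let $S=\Sigma^{1/2}$ tend to $t\,vv^{\mathsf T}$, where $t>0$. For a fixed standard Gaussian input $\eta$, the proposals, trajectories and acceptance probabilities are continuous in $S$. For MALA this follows by writing the logarithm of the acceptance ratio of a move $y\to y'$ as
$$V(y)-V(y')+\tfrac12|\eta|^2-\tfrac12\big|\eta-\tfrac12S(\nabla V(y)+\nabla V(y'))\big|^2 .$$
So the kernels converge to a kernel $L_t$ that runs the one-dimensional algorithm on each line parallel to $v$.

For the two Metropolis algorithms, the target and proposal densities on a line are positive and continuous. The chain converges from every starting point (Tierney, 1994), so $L_t^n\to\Pi_v$.

For HMC, let $\Phi_t$ be the flow along $v$, with scalar momentum. The operator $L_t$ is a self-adjoint contraction of $L^2$. Hence $L_t^{2n}$ converges strongly to the projection onto
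$$W_t=\{f:\|L_tf\|_2=\|f\|_2\}.$$
If $f\in W_t$, equality in Jensen's inequality shows that $f\circ\Phi_t$ does not depend on the momentum. Reversing the momentum gives $f\circ\Phi_t=f\circ\Phi_{-t}$, that is, $f\circ\Phi_{2t}=f$.

The spaces $W_{2^{-k}}$ therefore decrease. A function in their intersection is invariant under $\Phi_t$ for all dyadic $t$, and so for all $t$. It then satisfies $\partial_vf=0$ in the sense of distributions. Conversely, functions constant along $v$ lie in every $W_t$. So the projections onto $W_{2^{-k}}$ converge to $\Pi_v$. ∎

### 6.2 A Loop of Directions Produces a Flow

Let $\mathcal S'$ be the set of operators on $L^1(\pi\otimes\gamma_3)$ that are strong limits of reversible networks acting on functions independent of $r$. It is a closed semigroup.

**Proposition 7.** *For all $i$, all $a\le3$ and all $t$, the operator $f\mapsto f\circ e^{tX_{ia}}$ belongs to $\mathcal S'$.*

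*Proof.* In the plane with coordinates $(p_a,x_i)$, take a positively oriented circle of area 1 through the origin. Let $0=c_0,c_1,\dots,c_N=0$ be equally spaced points on it. Resample successively along the directions $(\delta c_k,1)$ for $k=0,\dots,N$. The first step redraws $r$, so this defines a kernel on $z$. It belongs to $\mathcal S'$ by Proposition 6.

Let $(z_k,r_k)$ be the state after step $k$, and put $y_k=z_k-\delta c_kr_k$. Then $y_0=z$, $y_N=z_N$, and
$$y_{k+1}=y_k-\delta(c_{k+1}-c_k)r_k .$$
Given the past, $r_k$ has density proportional to $e^{-H(y_k+\delta c_kr)}$ with respect to $\gamma_1(dr)$.

Fix $N$ and let $z$ range over a compact set. Since $e^{-H}$ is smooth, positive and bounded, the normalising constant is $e^{-H(y_k)}(1+O(\delta^2))$ while $y_k$ remains bounded. The conditional densities are then bounded as well. Hence the event
$$B=\Big\{\max_{k<N}|r_k|\le\delta^{-1/2}\Big\}$$
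has probability $1-O(e^{-1/(2\delta)})$. On $B$, Taylor expansion gives the density of $\mathbf r=(r_0,\dots,r_{N-1})$ with respect to $\gamma_N$ as
$$1-\delta\sum_kr_k\,c_k\cdot\nabla H(z)+O\big(\delta^2(1+|\mathbf r|^2)\big).$$

The increment is $\Delta=-\delta\sum_k(c_{k+1}-c_k)r_k$. Therefore
$$\mathbb E[\Delta1_B]=\delta^2\sum_k(c_{k+1}-c_k)\,\big(c_k\cdot\nabla H(z)\big)+O(\delta^3),$$
$$\mathbb E[|\Delta|^21_B]=\delta^2\sum_k|c_{k+1}-c_k|^2+O(\delta^3).$$
As $N\to\infty$, the second sum tends to zero. By Green's theorem, the first tends to
$$\oint(c\cdot\nabla H(z))\,dc=p_a\,e_{x_i}-\partial_iU\,e_{p_a}=X_{ia}(z).$$
Choose $\delta=\delta_N\to0$ so fast that the error terms are $o(\delta^2)$ on every compact set. Apply Lemma 1 with $\varepsilon=\delta^2$. Reversing the circle gives negative times. ∎

**Proof of Theorem 2.** By Proposition 6, $\mathcal S'$ contains the refreshment of $p$. By Proposition 7 and the Lie–Trotter formula, it contains every flow (1) with $m=3$. So on functions of $x$, every Hamiltonian network is a strong limit of reversible networks. By Theorem 1, so is $K^*$. Each step is self-adjoint, so running these networks in reverse order gives the stated convergence of distributions. ∎

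## 7 Ergodic Loss

### 7.1 The Optimum of the Training Objective

For a fixed input $q_0$, the total ergodic loss of Zhang (2018, Proposition 3) is equivalent to the objective $\mathbb E_q[\log\pi]=-\mathbb E_q[U]$, where $q$ is the output. Call a sequence of outputs *maximising* if the objective tends to its supremum over all Hamiltonian networks. Layers with $A=0$ can always be appended. So optimal networks of depth $N$, or networks within $o(1)$ of optimal, give a maximising sequence as $N\to\infty$.

In this section we also assume that the level sets of $U$ are null and that $\int e^{-\beta_0U}dx<\infty$ for some $\beta_0\in(0,1)$. For $q_0=f_0\pi$, let $f_*$ be the nonincreasing function of $U$ that has the same distribution as $f_0$ under $\pi$. Put $q_*=f_*\pi$.

**Theorem 3** (Limit of optimal training). *Suppose that $\pi$ is not Gaussian. Let $q_0$ be $G$-invariant with $D_{\rm KL}(q_0\|\pi)<\infty$. Then every maximising sequence $q_n$ converges to $q_*$ in total variation, and*
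$$D_{\rm TV}(q_n,\pi)\to D_{\rm TV}(q_0,\pi),\qquad D_{\rm KL}(q_n\|\pi)\to D_{\rm KL}(q_0\|\pi).$$

*Proof.* Define
$$\Lambda(\alpha)=\sup\Big\{\int uf_0\,d\pi:\ 0\le u\le1,\ \int u\,d\pi=\alpha\Big\}.$$
An output density $f=K^*f_0$ satisfies $\int_Bf\,d\pi\le\Lambda(\pi(B))$ for every set $B$, as one sees by taking $u=K1_B$. In particular the output densities are uniformly integrable.

Let $f^*$ be the rearrangement of $f_0$ that is nondecreasing in $U$. Every output density satisfies
$$\int_{\{U>t\}}f\,d\pi\le\int_{\{U>t\}}f^*\,d\pi .$$
Young's inequality $(1-\beta_0)Uf^*\le f^*\log f^*+e^{(1-\beta_0)U}$ shows that the right side is integrable in $t$ at $+\infty$. So the objective is continuous in total variation on the closure of the outputs. By Corollary 1, this closure contains $q_*$.

For every output density,
$$\int U(f-f_*)\,d\pi=\int_{\mathbb R}\Big(\int_{\{U\le t\}}(f_*-f)\,d\pi\Big)dt.\tag{7}$$
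The inner integral is nonnegative, because $\int_{\{U\le t\}}f_*\,d\pi=\Lambda(\pi(U\le t))$. Hence the supremum of the objective is its value at $q_*$.

Let $f_n$ be the densities of a maximising sequence. Any subsequence has a further subsequence converging weakly in $L^1$, say to $f_\infty$. By (7) and Fatou's lemma, $\int_{\{U\le t\}}(f_*-f_\infty)\,d\pi=0$ for almost every $t$. Thus $\mathbb E_\pi[f_\infty\mid U]=f_*$.

Take $\varphi(u)=\sqrt{1+u^2}$. Jensen's inequality gives $\int\varphi(f_n)\,d\pi\le\int\varphi(f_*)\,d\pi$, so
$$0\le\int\big[\varphi(f_n)-\varphi(f_*)-\varphi'(f_*)(f_n-f_*)\big]d\pi\le-\int\varphi'(f_*)(f_n-f_*)\,d\pi .$$
The right side tends to zero, because $\varphi'(f_*)$ is a bounded function of $U$. Strict convexity gives $f_n\to f_*$ in measure along the subsequence, and uniform integrability gives convergence in $L^1$. So the whole sequence converges.

Both $D_{\rm TV}(f\pi,\pi)$ and $D_{\rm KL}(f\pi\|\pi)$ depend only on the distribution of $f$ under $\pi$. This gives the first limit. The second follows from lower semicontinuity and the bound $D_{\rm KL}(q_n\|\pi)\le D_{\rm KL}(q_0\|\pi)$. ∎

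### 7.2 The Entropy Condition

Ergodic inference guards against collapse by asking for an input with higher entropy and lower expected log density than the target (Zhang, 2018; Zhang and Hernández-Lobato, 2018). A tempered start $q_0\propto\pi^\beta$ with $\beta_0<\beta<1$ satisfies both conditions. Indeed, the derivatives in $\beta$ of its entropy and of $\mathbb E_{q_0}[\log\pi]$ are $-\beta\operatorname{Var}_{q_0}U$ and $\operatorname{Var}_{q_0}U$.

**Corollary 2** (Consistency). *From a tempered start, maximising sequences converge to $\pi$ if and only if $\pi$ is Gaussian.*

*Proof.* If $\pi$ is not Gaussian, apply Theorem 3. If $\pi=\gamma_d$, the outputs are $N(0,I+(\beta^{-1}-1)BB^{\mathsf T})$ by Theorem 1. Such a sequence is maximising exactly when $B\to0$. ∎

So the asymptotic unbiasedness of optimally trained networks fails for this family, even with exact layers and with the entropy condition on the input in force.

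### 7.3 Comparison Overview

The table summarises the results for Hamiltonian networks with a tempered start.

| Target | Limit kernels | Limiting error after optimal training |
|---|---|---|
| Gaussian | Linear autoregressive kernels | Zero |
| Symmetric, not Gaussian | All $\pi$-preserving kernels that commute with the reflection | The initial error |
| Not symmetric | All $\pi$-preserving kernels | The initial error |

These results concern unbounded depth and global optima. We prove no bound on the depth, and Theorem 2 uses nearly singular covariances. The experiments of Zhang and Hernández-Lobato (2018) use shallow networks with diagonal mass matrices and a refreshment after every trajectory. We do not classify that restricted architecture.

## 8 Related Works

Trainable MCMC chains were used for variational inference by Salimans et al. (2015). Keeping the momentum between steps goes back to Horowitz (1991). Zhang and Hernández-Lobato (2018) and Campbell et al. (2021) observed that the expected log target behaves badly when the input is too narrow, and they responded by widening the input. Theorem 3 identifies the optimum and shows that widening does not repair it for the networks studied here.

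The closest mathematical results concern control of diffeomorphisms and of Liouville equations. Agrachev and Caponigro (2009) allow controls that depend on the state. Kazandjian, Pozzoli and Sigalotti (2025) identify the closure of a Hamiltonian orbit of densities with a class of rearrangements. They reach it for particular systems by controlling the potential. Here the potential is arbitrary and cannot be changed, every operation preserves one given measure, and the result covers all stochastic kernels with a complete list of exceptions. Proposition 2 is an observability statement in the sense of Hermann and Krener (1977). The Gaussian dichotomy is analogous to the principle of Lloyd and Braunstein (1999) that Gaussian quantum operations become universal once a nonlinear gate is added.

Condition (2) is relative majorisation, known in thermodynamics as thermomajorisation (Horodecki and Oppenheim, 2013). For finite systems, Czartowski, de Oliveira Junior and Korzekwa (2023) approximate thermal operations by thermalising freely chosen pairs of levels with the help of a growing memory. Theorem 2 has a similar aim, but its steps cannot address individual states.

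Several ingredients are classical. The weak density of measure-preserving maps among Markov operators is due to Brown (1966), and Section 5.3 uses an equivariant version. The maximisation of a linear functional over rearrangements is studied by Burton (1987). Sections 5.1 and 6.2 borrow the idea that frequent, slowly changing projections produce motion without dissipation, as in the quantum Zeno effect (Aharonov and Vardi, 1980). The drift in Section 6.2 is of the kind known as geometric pumping (Sinitsyn and Nemenman, 2007).

## 9 Summary

Hamiltonian ergodic networks approximate every kernel that preserves the target, subject to exactly two obstructions: a Gaussian target and a centre of symmetry. With four Gaussian coordinates added, the same kernels are reached by tuning random-walk Metropolis. For a non-Gaussian target, invariance of the layers therefore guarantees nothing beyond data processing and symmetry, and a training objective must single out the target by itself. The expected log target does not: its optimum rearranges the initial error without reducing it.
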